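\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cL}{\mathcal{L}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title{A Short Convergence Proof for Dual Cone Gradient Descent,\\ with the Optimal Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dual Cone Gradient Descent (DCGD), introduced by Hwang and Lim, trains physics-informed neural networks along directions that conflict with neither the residual loss nor the boundary loss. Its non-convex convergence theorem assumes that, for some $M>0$, each direction is at least $M$ times as long as the total gradient. In this paper, we derive convergence from a single integral along the update, under the same hypotheses and for twice the range of learning rates. We obtain the published inequality for an explicit admissible constant, with no need for the alternative of reaching a Pareto-stationary point. The choice of constant matters: if $M$ is allowed to be any admissible constant, the published dichotomy is false, even for DCGD (Center) on convex losses. For arbitrary $M$ our proof gives a bound proportional to $M^{-2}$, which we show is attained.
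\end{abstract}

\section{Introduction}

Physics-informed neural networks (PINNs) \cite{raissi} approximate the solution of a differential equation by minimizing the sum of a residual loss and a boundary loss. The two gradients can differ greatly in size \cite{wang} and can form an obtuse angle, so a step that lowers the sum may raise one of its terms.

Hwang and Lim \cite{HL} address this with Dual Cone Gradient Descent (DCGD), whose directions have a non-negative inner product with both gradients. Their main theorem \cite[Theorem~4.5]{HL} is a dichotomy. Under two conditions on the directions, either DCGD converges to a Pareto-stationary point, or the mean squared gradient over $T$ steps obeys an explicit bound of order $1/T$. Their proof separates two cases, derives a quadratic upper bound for the loss, and rearranges that bound through a chain of inequalities. The last link of the chain is not valid.

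In this paper, we give a shorter proof that avoids this link. We first show by an example that the constant in the published bound cannot be chosen arbitrarily. We then integrate the slope of the loss along one update. This yields the published bound for a suitable constant, the best possible bound for every constant, and Pareto-stationarity of all accumulation points. Finally, we treat the three DCGD algorithms by one common argument. No result of \cite{HL} is used in our proofs.

\section{Preliminaries}

\paragraph{Notation.} We work in $\R^d$ with the Euclidean inner product and norm. The residual loss $\cL_r$ and the boundary loss $\cL_b$ are differentiable, and $\cL=\cL_r+\cL_b$ is bounded below. For a learning rate $\lambda>0$ and iterates $\theta_{t+1}=\theta_t-\lambda g_t$, we write
\[
a_t=\nabla\cL_r(\theta_t),\qquad b_t=\nabla\cL_b(\theta_t),\qquad v_t=a_t+b_t,\qquad \Delta=\cL(\theta_0)-\inf\cL .
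\]
The angle between $a_t$ and $b_t$ is $\phi_t$. A point $\theta$ is \emph{Pareto-stationary} when
\[
\gamma(\theta):=\min_{0\le w\le 1}\|w\nabla\cL_r(\theta)+(1-w)\nabla\cL_b(\theta)\|
\]
vanishes. The choice $w=\frac12$ shows that $\gamma\le\frac12\|\nabla\cL\|$. If a run is stopped, sums over $t$ range over the steps taken. Limits refer to runs that are not stopped.

\paragraph{Related Works.} Three lines of work bear on our analysis: classical descent methods, biased gradients, and multi-objective optimization. Bounding the decrease in one step and summing is the standard method for descent algorithms \cite[Section~1.2]{bertsekas}, and our proof is an instance of it. For biased gradients, the closest work is that of Beznosikov et al.\ \cite[Sections~2.1 and~3.1]{BHRS}. Conditions (i) and (ii) below are the deterministic form of their class $\mathbb B^1(M^2,2)$. The passage from $M$ to $M^2/2$ is one of their inclusions between classes, and the factor $\lambda(1-\lambda L)M^2$ appears in their rate for strongly convex losses. Quadratics with directions at a fixed angle to the gradient are known worst cases for inexact gradient methods \cite{UV}, and we adapt this idea to the dual cone. In multi-objective optimization, PCGrad \cite{pcgrad} and CAGrad \cite{cagrad} come with related guarantees. Hu, Ho and Yu \cite{HHY} obtain square-summability of the directions from an alignment condition that includes (i). They also use the bound $\gamma(\theta_t)\le\|g_t\|$ for directions in the convex hull of the gradients, which we borrow for Corollary~\ref{cor}.

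\paragraph{Dual Cone Gradient Descent.} Let $p_t$ and $q_t$ be the orthogonal projections of $v_t$ onto $a_t^\perp$ and $b_t^\perp$. Following \cite{HL}, set
\[
\K_t^*=\{g:\ip{g}{a_t}\ge0,\ \ip{g}{b_t}\ge0\},\qquad
\G_t=\{c_1p_t+c_2q_t: c_1,c_2\ge0\}.
\]
The general DCGD framework chooses $g_t\in\G_t$. Three specific algorithms are defined at points that are not Pareto-stationary, and stop otherwise.
\begin{itemize}
\item \emph{Projection} takes $p_t$ if $\ip{v_t}{a_t}<0$, takes $q_t$ if $\ip{v_t}{b_t}<0$, and takes $v_t$ otherwise.
\item \emph{Average} takes $v_t$ if $v_t\in\K_t^*$, and $\frac12(p_t+q_t)$ otherwise.
\item \emph{Center} takes the projection of $v_t$ onto the line spanned by $a_t/\|a_t\|+b_t/\|b_t\|$.
\end{itemize}

\section{An Issue in the Published Rate}\label{sec:issue}

This section identifies which form of the convergence theorem can be true. Theorem~4.5 of \cite{HL} assumes that $\nabla\cL$ is $L$-Lipschitz with $L>0$, that $\lambda\le\frac1{2L}$, and that
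\begin{enumerate}
\item[(i)] $\|g_t\|^2\le 2\ip{v_t}{g_t}$ for all $t$;
\item[(ii)] for some $M>0$, $\|g_t\|\ge M\|v_t\|$ for all $t$.
\end{enumerate}
It concludes that either DCGD converges to a Pareto-stationary point or
\begin{equation}\label{eq:HL}
\frac1{T+1}\sum_{t=0}^T\|v_t\|^2\le\frac{2\Delta}{\lambda M(T+1)} .
\end{equation}

Call a constant $M$ \emph{admissible} if it satisfies (ii). Such a constant is not unique. The proof in \cite{HL} takes an arbitrary one and uses $\ip{v_t}{g_t}\ge M\|v_t\|^2$, citing (ii) and the Cauchy--Schwarz inequality. However, Cauchy--Schwarz bounds this inner product from above. The next proposition, proved in Appendix~\ref{app:examples}, shows that no other argument can give the conclusion for an arbitrary admissible constant.

\begin{proposition}\label{prop:counter}
For every $M\in(0,\frac12)$ there are positive convex losses on $\R^2$, with Lipschitz gradients and with no Pareto-stationary point, such that the following holds. For every $\lambda>0$, DCGD (Center) started at the origin satisfies $g_t\in\G_t$, (i), and (ii) with constant $M$, and it violates \eqref{eq:HL} for all large $T$.
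\end{proposition}

Two tasks remain. One is to prove \eqref{eq:HL} for some admissible constant, in keeping with the existential form of (ii). The other is to find the correct bound for every admissible constant. One computation does both.

\section{Methodology}\label{sec:method}

In this section, we state the convergence theorem, show that its constant is optimal, and apply it to the three algorithms. The convergence proofs are in Appendix~\ref{app:proofs}, and the examples are in Appendix~\ref{app:examples}.

\subsection{Convergence Analysis}

At the start of an update, the loss falls along the ray $\theta_t-sg_t$ at rate $\ip{v_t}{g_t}$. By (i), at most a fraction $2Ls$ of this rate has been lost by time $s$. Integrating over $0\le s\le\lambda$ leads to the following theorem.

\begin{theorem}\label{thm}
Let $\nabla\cL$ be $L$-Lipschitz, let (i) hold, and let $M_0$ be any admissible constant in (ii). Then, for $0<\lambda<\frac1L$,
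\begin{equation}\label{eq:main}
\sum_{t\ge0}\|v_t\|^2\le\frac{2\Delta}{\lambda(1-\lambda L)M_0^2}.
\end{equation}
Moreover:
\begin{enumerate}
\item[(a)] The constant $M=M_0^2/2$ is admissible. If $\lambda\le\frac1{2L}$, then \eqref{eq:HL} holds with this $M$ for every $T$.
\item[(b)] We have $v_t\to0$ and $\gamma(\theta_t)\to0$, and every accumulation point of $(\theta_t)$ is stationary for $\cL$ and Pareto-stationary.
\end{enumerate}
\end{theorem}

Part (a) is the theorem of Hwang and Lim with $M$ read existentially, and it shows that their second alternative then always holds. Part (b) shows that their first alternative also always holds, whatever $M$ is, if it is understood as $\gamma(\theta_t)\to0$, which is the notion used in \cite{HHY}. We do not prove the remaining reading, in which $M$ is arbitrary and the iterates must reach or converge to a Pareto-stationary point. That is the reading pursued by the proof in \cite{HL}, and Proposition~\ref{prop:counter} refutes it. Its replacement \eqref{eq:main} cannot be improved.

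\begin{proposition}\label{prop:sharp}
For all $L>0$, $0<\lambda<\frac1L$ and $0<M_0<2$, there are non-negative quadratic losses on $\R^2$ and directions $g_t\in\G_t$ that satisfy the hypotheses of Theorem~\ref{thm} and give equality in \eqref{eq:main}, with $\Delta>0$.
\end{proposition}

The restriction on $M_0$ omits only an endpoint, because (i) forces $\|g_t\|\le2\|v_t\|$.

\subsection{Application to Projection, Average, and Center}

In \cite[Corollary~4.7]{HL}, the three algorithms are stopped once $\phi_t$ exceeds $\pi-\alpha$ for a fixed threshold $\alpha$, and are analyzed one at a time. They can be handled together, because (i) says that $g_t$ lies in the closed ball with center $v_t$ and radius $\|v_t\|$.

\begin{corollary}\label{cor}
Let $\nabla\cL$ be $L$-Lipschitz and $0<\lambda<\frac1L$. Each of DCGD (Projection), (Average) and (Center) satisfies (i) and
\[
\sum_{t\ge0}\gamma(\theta_t)^2\le\frac{2\Delta}{\lambda(1-\lambda L)} .
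\]
If also $\phi_t\le\pi-\alpha$ at every step for some $\alpha>0$, then Theorem~\ref{thm} applies with $M_0=\frac12\sin\frac\alpha2$.
\end{corollary}

Thus a run with a positive threshold either stops at the threshold or has $v_t\to0$. The bound on $\gamma$ needs no threshold.

\subsection{Benefits of the Direct Argument}

The usual route, followed in \cite{HL}, first establishes a quadratic upper bound for $\cL$ between arbitrary points and then works to absorb its quadratic term. Here (i) is applied before integrating, so the decrease of the loss is bounded below at once by a multiple of $\ip{v_t}{g_t}$. One pointwise estimate and one integral replace the two five-line chains of \cite{HL}. There is no auxiliary lemma, no regrouping of terms, and no case distinction on $\phi_t$. The argument never uses $g_t\in\G_t$, so \eqref{eq:main} holds for any number of loss terms. By Proposition~\ref{prop:sharp}, nothing is lost in the constant.

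\section{Conclusion and Discussion}

We proved convergence of DCGD by integrating the slope of the total loss along each update. The published inequality holds with the admissible constant $M_0^2/2$. It can fail with $M_0$ itself, and the exact worst-case bound in terms of $M_0$ is \eqref{eq:main}.

Like the original theorem, our analysis concerns exact gradients and a fixed learning rate. It does not cover the combination with Adam used in the experiments of \cite{HL}. Also, our optimality statement is about the general framework, and an individual algorithm may admit a better numerical constant.

\appendix

\section{Convergence Proofs for Section~\ref{sec:method}}\label{app:proofs}

\begin{proof}[Proof of Theorem~\ref{thm}]
For $s\ge0$, the Lipschitz condition and (i) give
\[
\ip{v_t-\nabla\cL(\theta_t-sg_t)}{g_t}\le Ls\|g_t\|^2\le 2Ls\ip{v_t}{g_t}.
\]
Hence
\begin{equation}\label{eq:step}
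\cL(\theta_t)-\cL(\theta_{t+1})=\int_0^\lambda\ip{\nabla\cL(\theta_t-sg_t)}{g_t}\,ds\ \ge\ \lambda(1-\lambda L)\ip{v_t}{g_t}.
\end{equation}
The left sides sum to at most $\Delta$, and $\ip{v_t}{g_t}\ge\frac12\|g_t\|^2\ge\frac12M_0^2\|v_t\|^2$ by (i) and (ii). This proves \eqref{eq:main}.

For (a), the constant $M=M_0^2/2$ is admissible because $\|v_t\|\|g_t\|\ge\ip{v_t}{g_t}\ge M\|v_t\|^2$, and \eqref{eq:main} gives \eqref{eq:HL} when $1-\lambda L\ge\frac12$. For (b), \eqref{eq:main} gives $v_t\to0$. The rest follows from the continuity of $\nabla\cL$ and from $\gamma\le\frac12\|\nabla\cL\|$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
We drop the index $t$. Whenever a step is taken, $a,b\ne0$ and $\phi<\pi$. Condition (i) is equivalent to $\|g-v\|\le\|v\|$. This ball contains every orthogonal projection of $v$ onto a subspace, and it is convex. So all three algorithms satisfy (i).

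Next we claim that $g=c_1a+c_2b$ with
\begin{equation}\label{eq:coef}
c_1,c_2\ge0,\qquad c_1+c_2\ge1,\qquad c_1\|a\|+c_2\|b\|\ge\tfrac12\|v\|.
\end{equation}
These inequalities hold whenever $c_1,c_2\ge\frac12$. That covers $g=v$. It also covers Center: the vector $h=a/\|a\|+b/\|b\|$ has $\ip{h}{v}=(\|a\|+\|b\|)(1+\cos\phi)$ and $\|h\|^2=2(1+\cos\phi)$, so $g=\frac12(\|a\|+\|b\|)h$. In the remaining cases $v\notin\K^*$, which forces $\ip{a}{b}<0$. Since
\[
p=b-\frac{\ip{a}{b}}{\|a\|^2}\,a,\qquad q=a-\frac{\ip{a}{b}}{\|b\|^2}\,b,
\]
Average again has $c_1,c_2\ge\frac12$. For Projection, assume by symmetry that $\ip{v}{a}<0$. Then $g=p$ has $c_1\ge0$ and $c_2=1$. Also $\|b\|=\|v-a\|\ge\|v\|$, which completes the proof of \eqref{eq:coef}.

By \eqref{eq:coef}, $\gamma(\theta)\le\|g\|/(c_1+c_2)\le\|g\|$, so $\gamma(\theta)^2\le2\ip{v}{g}$. Inequality \eqref{eq:step} did not use (ii), and summing it gives the first assertion. For the second,
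\[
\|g\|\ge\frac{\ip{g}{h}}{\|h\|}=(c_1\|a\|+c_2\|b\|)\cos\frac\phi2\ge\frac12\|v\|\sin\frac\alpha2 .\qedhere
\]
\end{proof}

\section{Details for the Two Examples}\label{app:examples}

Both examples use the following fact: if $a_t,b_t$ is a basis of $\R^2$, then $\K_t^*\subseteq\G_t$. Indeed, $\ip{p_t}{a_t}=\ip{q_t}{b_t}=0$, while $\ip{p_t}{b_t}=\|p_t\|^2>0$ and $\ip{q_t}{a_t}=\|q_t\|^2>0$. Comparing inner products with $a_t$ and $b_t$ shows that every $g\in\R^2$ satisfies
\[
g=\frac{\ip{g}{b_t}}{\|p_t\|^2}\,p_t+\frac{\ip{g}{a_t}}{\|q_t\|^2}\,q_t ,
\]
and both coefficients are non-negative when $g\in\K_t^*$.

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
Let $\ell(s)=\log(1+e^s)$, so that $\ell>0$, $\ell'>0$ and $0<\ell''\le\frac14$. Choose $k>0$ with $M=2/\sqrt{4+k^2}$, and define
\[
\cL_r(x,y)=3\,\ell(x+ky),\qquad \cL_b(x,y)=\ell(x-ky).
\]
These losses are positive and convex, with Lipschitz gradients, and $\inf\cL=0$. At every point their gradients are positive multiples of $(1,k)$ and $(1,-k)$. They are therefore linearly independent, and no point is Pareto-stationary.

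At $\theta_t=(x_t,0)$ the bisector of the two gradients is the $x$-axis, so
\[
v_t=\ell'(x_t)\,(4,2k),\qquad g_t=\ell'(x_t)\,(4,0).
\]
Thus the iterates stay on this axis, $g_t\in\K_t^*\subseteq\G_t$, and
\[
\ip{v_t}{g_t}=\|g_t\|^2=M^2\|v_t\|^2 ,
\]
which gives (i) and (ii). The sequence $x_{t+1}=x_t-4\lambda\ell'(x_t)$ decreases, and it has no finite limit because $\ell'$ is positive and continuous. Hence $\cL(\theta_t)=4\ell(x_t)\to0$. Convexity gives $\cL(\theta_t)-\cL(\theta_{t+1})\le\lambda\ip{v_t}{g_t}=\lambda M^2\|v_t\|^2$. Summing and using $M<\frac12$,
\[
\sum_{t\ge0}\|v_t\|^2\ge\frac{\Delta}{\lambda M^2}>\frac{2\Delta}{\lambda M}.
\]
So \eqref{eq:HL} fails for all large $T$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Let $\cL(\theta)=\frac L2\|\theta\|^2$ on $\R^2$ and let $\theta_0\ne0$. Let $Q$ be the rotation through the angle $\arccos(M_0/2)$, and take $g_t=M_0Qv_t$. Then $2\ip{v_t}{g_t}=\|g_t\|^2=M_0^2\|v_t\|^2$, so (i) and (ii) hold. Since $v_{t+1}=v_t-\lambda Lg_t$,
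\[
\|v_{t+1}\|^2=(1-\rho)\|v_t\|^2,\qquad \rho=\lambda L(1-\lambda L)M_0^2\in(0,1).
\]
Therefore $\sum_t\|v_t\|^2=\|v_0\|^2/\rho=2L\Delta/\rho$, which is equality in \eqref{eq:main}.

It remains to split $\cL$ so that $g_t\in\G_t$. The iterates form a countable set of non-zero vectors, so some unit vector $u$ is neither parallel nor orthogonal to any of them. Define the non-negative quadratics
\[
\cL_r(\theta)=\frac L4\Big(\|\theta\|^2+\frac{M_0}2\ip{u}{\theta}^2\Big),\qquad
\cL_b(\theta)=\frac L4\Big(\|\theta\|^2-\frac{M_0}2\ip{u}{\theta}^2\Big).
\]
Their gradients at $\theta_t$ are $\frac12v_t\pm\frac{M_0}4\ip{u}{v_t}u$, which are linearly independent by the choice of $u$. The inner product of either with $g_t$ is at least $\frac12\ip{v_t}{g_t}-\frac{M_0}4\|v_t\|\|g_t\|=0$. Hence $g_t\in\K_t^*\subseteq\G_t$.
\end{proof}

\begin{remark}
Algorithm~1 of \cite{HL} prints $\G_t^*$ where the surrounding text has $\G_t$, and we have followed the text. Theorem~\ref{thm} uses neither constraint. The directions in Proposition~\ref{prop:counter} satisfy both, since a non-negative combination of $a_t$ and $b_t$ has a non-negative inner product with $p_t$ and with $q_t$.
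\end{remark}

\end{document}
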